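# DROPPING THE CORRECTION STEP OF THE LQP METHOD FOR CO-COERCIVE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Logarithmic-quadratic proximal (LQP) prediction-correction methods compute a closed-form predictor and then correct it. We ask for which constant step sizes $\beta$ the predictor converges by itself. Consider solvable complementarity problems in $\mathbb R^n$ whose mapping is co-coercive with modulus $c$, and let $\mu\in(0,1]$ be the logarithmic weight. We prove that the critical step size is
$$2c\big(1+\Theta(\mu/n^3)\big),$$
with absolute implied constants. Up to our lower bound the iterates converge, and the residual of the last iterate is $o(k^{-1/2})$. Above our upper bound they can fail on a strongly monotone linear complementarity problem. Hence the step sizes that work in all dimensions are exactly $0<\beta\le 2c$, for each such $\mu$. For gradients of smooth convex functions on $\mathbb R^n$, the critical step size is instead $2c(1+\Theta(\mu))$ in every dimension.

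**Keywords:** Nonlinear complementarity problems, Co-coercive operator, Logarithmic-quadratic proximal method, Critical step size.

**AMS Classification:** 90C33, 49J40, 65K15.

## 1. Introduction

Given $F:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$
The LQP method of Auslender, Teboulle and Ben-Tiba [3] replaces (1.1) by a sequence of equations with positive solutions; see [11] for more general regularizations. If $F$ is frozen at the current point, each equation has a closed-form solution. Steps of this kind underlie the interior methods of Auslender and Teboulle [1, 2], and they serve as predictors in LQP prediction-correction methods [9, 13]. Bnouhachem, Noor, Khalfaoui and Sheng [4] combine this predictor with a correction step for mappings that are co-coercive with modulus $c$. Their analysis requires step sizes below $4c(1-\mu)$, where $\mu$ is the weight of the logarithmic term, and each iteration evaluates $F$ at least twice.

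For co-coercive mappings, however, the classical projection method needs no correction. It converges for $0<\beta<2c$ [7, Section 12.1], and it can fail at $\beta=2c$ even when $n=1$. It is therefore natural to ask when the correction in [4] can be dropped. The usual contraction argument, applied through [4, Lemma 3.5], gives the range $\beta<2c(1-\mu)$, which suggests that the logarithmic term harms stability. Bùi and Combettes [6] treat uncorrected steps with Bregman distances, but the LQP term is not a Bregman distance. We know of no earlier determination of the admissible range.

In this paper, we show that the logarithmic term enlarges the range, and we find the order of the gain. Let $0<\mu\le1$. Denote by $\beta_n(\mu)$ the supremum of those $\bar\beta$ such that every constant step in $(0,\bar\beta)$ gives convergence, from every positive starting point, on every solvable problem in $\mathbb R^n$ with co-coercivity modulus $c$. We prove that
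$$2c\Big(1+\kappa\,\frac{\mu}{n^3}\Big)\le\beta_n(\mu)\le2c\Big(1+\kappa'\,\frac{\mu}{n^3}\Big) \tag{1.2}$$
for absolute constants $\kappa,\kappa'>0$. If $F$ is the gradient of a convex function on $\mathbb R^n$ with $1/c$-Lipschitz gradient, the factor $n^{-3}$ disappears.

The exponent has the following origin. The logarithmic term damps every abrupt motion of a coordinate except a jump away from the boundary. The coordinates can take turns jumping, but each must then return towards the boundary within about $n$ steps. The cheapest such return dissipates energy of order $\mu/n^3$. Section 4 proves the lower bound in (1.2) along these lines, and Section 5 constructs matching examples.

## 2. Preliminaries

In this section, we fix the assumptions and prove two inequalities for positive numbers. For any sequence we write $\Delta z^k=z^{k+1}-z^k$.

**2.1. Definition.** We call $F$ *co-coercive with modulus* $c>0$ when
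$$\langle F(x)-F(y),x-y\rangle\ge c\|F(x)-F(y)\|^2\qquad\text{for all }x,y\in\mathbb R^n_+ .$$

A pair $(a,b)$ of positive numbers is called a *jump* if $b>\frac32a$. Put $w(a,b)=0$ for a jump, and $w(a,b)=a-b$ otherwise. For $a,b,z>0$ define
$$\sigma(a,b,z)=\frac ab(a-b)^2+\frac bz(b-z)^2-2\,\frac ab(a-b)(b-z). \tag{2.1}$$

**2.2. Lemma.** *We have $54\,\sigma(a,b,z)\ge\big(w(b,z)-w(a,b)\big)^2$. If $(b,z)$ is a jump, then also $54\,\sigma(a,b,z)\ge b^2$.*

*Proof.* By homogeneity take $b=1$. Put $s=1-a$, $t=z-1$ and $d=t-s=a+z-2$. Since $1-az=t^2-zd$,
$$\sigma=as^2+\frac{t^2}z-2ast=ad^2+\Big(\frac1z-a\Big)t^2=\frac1z\Big(t^2-\frac{zd}2\Big)^2+\Big(a-\frac z4\Big)d^2 .$$

If $a\ge\frac23$ and $z\le\frac32$, the last expression is at least $\frac7{24}d^2$, which suffices.

If $a<\frac23$ and $z\le\frac32$, we need $\sigma\ge t^2/54$. This is clear when $1/z-a\ge\frac1{54}$. Otherwise $0<1/z-a<\frac1{54}$, so $a>\frac{35}{54}$ and $z>\frac{54}{37}$. Then $d>\frac1{10}$ and $0<t\le\frac12$, whence $\sigma\ge ad^2>\frac1{200}>t^2/54$.

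Finally, for $z\ge\frac32$ we have $\partial\sigma/\partial z=1-z^{-2}-2a(1-a)\ge\frac59-\frac12>0$. Thus $\sigma$ is at least its value $\frac16+a^2(a-1)$ at $z=\frac32$. This value is at least $\frac16-\frac4{27}=\frac1{54}$ if $a\le1$, and at least $\frac16+s^2$ if $a>1$. Hence $54\sigma\ge\max\{1,s^2\}$, which gives both assertions when $(b,z)$ is a jump. $\square$

The next lemma is the source of the exponent in (1.2).

**2.3. Lemma.** *Let $L\ge1$ and $a_0,\dots,a_{L+1}>0$. Put $e_k=a_k-a_{k+1}$ and $\sigma_k=\sigma(a_k,a_{k+1},a_{k+2})$. There is a set $Z$ of at most two indices such that*
$$\sum_{0\le k<L,\ k\notin Z}(e_{k+1}-e_k)^2\le486\,L^3\sum_{k=0}^{L-1}\sigma_k .$$

*Proof.* Put $w_k=w(a_k,a_{k+1})$, and call $k\in\{0,\dots,L\}$ a jump index if $(a_k,a_{k+1})$ is a jump. Let $p<q$ be consecutive jump indices, and let $V=\sum_{k=p}^{q-1}\sqrt{54\sigma_k}$. Since $w_p=0$, Lemma 2.2 gives $|e_k|=|w_k|\le V$ for $p<k<q$. It also gives $a_q\le V$. Hence
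$$|e_p|\le a_{p+1}=a_q+\sum_{p<k<q}e_k\le LV,\qquad\text{and so}\qquad e_p^2\le54L^3\sum_{k=p}^{q-1}\sigma_k .$$
Let $l$ be the last jump index and $Z=\{l-1,l\}$; take $Z=\emptyset$ if there are no jumps. Summing over $p$ gives $\sum_{k\ne l}(e_k-w_k)^2\le54L^3\sum_k\sigma_k$. The result follows from Lemma 2.2 and
$$(e_{k+1}-e_k)^2\le3(w_{k+1}-w_k)^2+3(e_{k+1}-w_{k+1})^2+3(e_k-w_k)^2 .\qquad\square$$

From now on, $0<\mu\le1$, the mapping $F$ is co-coercive with modulus $c$, and the solution set $\Omega^*$ of (1.1) is nonempty.

## 3. The uncorrected method

In this section, we state the iteration and derive its one-step properties. For $x>0$, the predictor $\tilde x$ of [4] is the positive solution of
$$\beta F_j(x)+\tilde x_j-(1-\mu)x_j-\mu\,x_j^2/\tilde x_j=0,\qquad j=1,\dots,n. \tag{3.1}$$
We fix $\beta>0$ and $x^0>0$, and accept each predictor as the next iterate.

**Iteration step:** Compute $s=(1-\mu)x^k-\beta F(x^k)$ and set
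$$x^{k+1}_j=\tfrac12\Big(s_j+\sqrt{s_j^2+4\mu(x_j^k)^2}\Big),\qquad j=1,\dots,n. \tag{3.2}$$

We use the notation
$$g^k=\beta F(x^k),\qquad e^k=x^k-x^{k+1},\qquad h^k_j=\frac{x^k_j}{x^{k+1}_j}\,e^k_j=e_j^k+\frac{(e_j^k)^2}{x_j^{k+1}} .$$
Then (3.1) becomes
$$g^k=e^k+\mu h^k . \tag{3.3}$$

**3.1. Remark.** The numbers $g^k_j$, $e^k_j$ and $h^k_j$ have the same sign, and
$$|\min\{x_j^k,g_j^k\}|\le3|e_j^k| . \tag{3.4}$$
Indeed, if $e^k_j\le x^k_j/2$, then $|g_j^k|\le3|e^k_j|$. Otherwise $g_j^k>0$ and $x_j^k<2e_j^k$.

For $y\in\Omega^*$, the following inequality is [4, Lemma 3.5]. We also need it for two positive points. The analogous property of the projection residual is known; see [14].

**3.2. Lemma.** *Let $x>0$. Let either $y>0$ with predictor $\tilde y$, or $y=\tilde y\in\Omega^*$. Then $u=(x-\tilde x)-(y-\tilde y)$ satisfies*
$$\langle u,x-y\rangle\ge\frac1{1+\mu}\Big(1-\frac\beta{4c}\Big)\|u\|^2 .$$

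*Proof.* Put $e=x-\tilde x$ and $e'=y-\tilde y$. In both cases
$$\beta F(x)=(1+\mu)e+\mu\nu,\qquad\beta F(y)=(1+\mu)e'+\mu\nu',$$
where $\nu,\nu'\ge0$, $\nu_j\tilde x_j=e_j^2$ and $\nu'_j\tilde y_j=(e'_j)^2$. Since $\nu_j\tilde y_j+\nu_j'\tilde x_j\ge2|e_je_j'|$, we get $\langle\nu-\nu',\tilde x-\tilde y\rangle\le\|u\|^2$. With $G=\beta(F(x)-F(y))$ and $\tilde x-\tilde y=x-y-u$, it follows that
$$(1+\mu)\langle u,x-y\rangle-\|u\|^2\ge\langle G,\tilde x-\tilde y\rangle\ge\frac c\beta\|G\|^2-\langle G,u\rangle\ge-\frac\beta{4c}\|u\|^2 .\qquad\square$$

Lemma 3.2 guarantees a decrease of $\|x^k-x^*\|$ only when $\beta<2c(1-\mu)$. We work instead with the energy
$$E_k=\langle g^k,e^k\rangle=\|e^k\|^2+\mu\langle h^k,e^k\rangle\ge\|e^k\|^2 .$$

**3.3. Lemma.** *Let $\beta\le3c$ and $x^*\in\Omega^*$. Then*
$$\|e^k\|\le8\|x^k-x^*\|,\quad\|\Delta e^k\|\le8\|e^k\|,\quad\|\Delta g^k\|\le3\|e^k\|,\quad E_{k+1}\le46\|e^k\|^2 . \tag{3.5}$$
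*If moreover $\sum_k\|e^k\|^2<\infty$, then $\{x^k\}$ converges to a point of $\Omega^*$.*

*Proof.* The first two bounds follow from Lemma 3.2, and the third holds because $F$ is $1/c$-Lipschitz. Since $\|e^{k+1}\|\le9\|e^k\|$ and $e_j^{k+1}<x_j^{k+1}$,
$$E_{k+1}=\langle\Delta g^k+(1+\mu)e^k,e^{k+1}\rangle+\mu\sum_j(e_j^k)^2\frac{e_j^{k+1}}{x_j^{k+1}}\le46\|e^k\|^2 .$$

Lemma 3.2 also gives $\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+\|e^k\|^2$. Under the summability assumption, $\|x^k-x^*\|$ therefore converges for every $x^*\in\Omega^*$. So there is a cluster point, and it lies in $\Omega^*$ by (3.4). Taking it as $x^*$ finishes the proof. $\square$

## 4. Convergence analysis

In this section, we prove the lower bound in (1.2) with $\kappa=10^{-6}$. No attempt is made to optimize constants. Applying monotonicity to consecutive iterates is a classical device for the proximal point method [5]. To pass $2c$, we also compare iterates two steps apart and use Lemma 2.3.

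**4.1. Theorem.** *Let $0<\beta\le2c(1+\kappa\mu/n^3)$. Then, for all $k\ge0$,*
$$\sup_{m\ge k}\|e^m\|^2\le92\,\|e^k\|^2,\qquad\sum_{m\ge k}\|\Delta e^m\|^2\le\frac{10^8n^3}{\mu}\,\|e^k\|^2 . \tag{4.1}$$

*Proof.* Put $\varepsilon=\kappa\mu/n^3$, $L=4n$ and $A_k=\|\Delta e^k\|$.

*Step 1: an energy identity.* Consider the quadratic form
$$Q(u,v)=2\langle u,v\rangle-(1-\varepsilon)\|v\|^2=\|u\|^2-\|u-v\|^2+\varepsilon\|v\|^2 .$$
Since $2c/\beta\ge1-\varepsilon$, co-coercivity gives $Q(x^k-x^l,g^k-g^l)\ge0$ for all $k,l$. For $\zeta^k=(e^k,-\Delta g^k)$ we thus have $Q(\zeta^k)\ge0$ and $Q(\zeta^k+\zeta^{k+1})\ge0$. By (3.3),
$$e^k+\Delta g^k=e^{k+1}+\mu\Delta h^k . \tag{4.2}$$

Put $S_k=\sum_j\sigma(x_j^k,x_j^{k+1},x_j^{k+2})$. By (2.1),
$$2\langle e^{k+1},\Delta h^k\rangle=S_k+\langle h^{k+1},e^{k+1}\rangle-\langle h^k,e^k\rangle .$$
Expanding $Q(\zeta^k)$ with (4.2), we obtain
$$W_k:=Q(\zeta^k)+\mu S_k+\mu^2\|\Delta h^k\|^2=E_k-E_{k+1}+\varepsilon\|\Delta g^k\|^2 . \tag{4.3}$$
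Each of the three terms defining $W_k$ is nonnegative.

*Step 2: $A_k$ cannot drop without dissipation.* The parallelogram identity for $Q$ gives
$$Q(\zeta^{k+1}-\zeta^k)\le2Q(\zeta^k)+2Q(\zeta^{k+1})\le2(W_k+W_{k+1}).$$
By (4.2), the left side is at least $A_k^2-\|\Delta e^{k+1}+\mu(\Delta h^{k+1}-\Delta h^k)\|^2$. Young's inequality now yields
$$A_k^2\le(1+1/L)A_{k+1}^2+(2L+4)(W_k+W_{k+1}).$$
Since $(1+1/L)^L\le3$ and $2L+4\le3L$, iteration gives
$$A_k^2\le3A_m^2+18L\sum_{i=k}^{m}W_i\qquad(k\le m<k+L). \tag{4.4}$$

*Step 3: one good index in each window.* Apply Lemma 2.3 to $x_j^k,\dots,x_j^{k+L+1}$ for each $j$. Together, the $n$ coordinates exclude at most $2n=L/2$ indices of $\{k,\dots,k+L-1\}$. One of the remaining indices $m$ therefore satisfies
$$A_m^2\le972L^2\sum_{i=k}^{k+L-1}S_i .$$
Combining this with (4.4), $\mu S_i\le W_i$ and $\|\Delta g^k\|^2\le2A_k^2+2W_k$, we get
$$\max\{A_k^2,\|\Delta g^k\|^2\}\le\frac{6000L^2}\mu\sum_{i=k}^{k+L-1}W_i . \tag{4.5}$$

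*Step 4: summation.* Sum (4.3) over $p\le k<q$. For $k\le q-L$, estimate $\|\Delta g^k\|^2$ by (4.5). For the other indices, of which there are fewer than $L$, use $\|\Delta g^k\|^2\le9E_k$. Since $6000L^3\varepsilon/\mu=0.384$ and $9L\varepsilon\le\frac12$,
$$E_q+\frac12\sum_{k=p}^{q-1}W_k\le E_p+\frac12\max_{p\le k<q}E_k .$$
By induction, $E_q\le2E_p$ for $q\ge p$, and then $\sum_{k\ge p}W_k\le4E_p$. By (4.5),
$$\sum_{k\ge p}A_k^2\le24000L^3\mu^{-1}E_p .$$
These bounds at $p=k+1$, together with (3.5), give (4.1). $\square$

Theorem 4.1 does not yet show that the iterates are bounded. The next lemma closes this gap. Its idea is that long phases of motion at very different speeds must use almost orthogonal directions, and $\mathbb R^n$ has room for only a few such phases.

**4.2. Lemma.** *Let $y^k\in\mathbb R^n$, $e^k=y^k-y^{k+1}$ and $K\ge1$. Suppose that, for all $k,l\ge0$,*
$$\langle e^k,y^k\rangle\ge0,\qquad\langle e^k-e^l,y^k-y^l\rangle\ge0, \tag{4.6}$$
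$$\sup_{m\ge k}\|e^m\|^2\le K\|e^k\|^2,\qquad\sum_{m\ge k}\|\Delta e^m\|^2\le K\|e^k\|^2 . \tag{4.7}$$
*Then $\sum_k\|e^k\|^2\le C\max\{\|y^0\|^2,\|e^0\|^2\}$, where $C$ depends only on $n$ and $K$.*

*Proof.* Below, $C$ denotes constants depending only on $n$ and $K$. By (4.6),
$$\|y^{k+1}\|^2=\|y^k\|^2-2\langle e^k,y^k\rangle+\|e^k\|^2\le\|y^k\|^2+\|e^k\|^2 . \tag{4.8}$$
For a symmetric matrix $M$ and an integer interval $J=[p,p+N)$, summation by parts gives
$$\sum_{k\in J}\langle Me^k,e^k\rangle\le\max_{p\le k\le p+N}\|My^k\|\,\Big(\|e^p\|+\|e^{p+N}\|+\Big(N\sum_{k\in J}\|\Delta e^k\|^2\Big)^{1/2}\Big). \tag{4.9}$$

Put $t_0=0$ and $v_i=\|e^{t_i}\|$. If $v_i=0$, all later steps vanish and the construction stops. Otherwise let $t_{i+1}$ be the first $k>t_i$ with $\|e^k\|\le v_i/2$, or $\infty$ if there is none. Define
$$I_i=[t_i,t_{i+1}),\qquad N_i=t_{i+1}-t_i,\qquad D_i=\max\Big\{v_0,\max_{k\le t_i}\|y^k\|\Big\},\qquad r_i=\frac{N_iv_i^2}{D_i^2}.$$
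On $I_i$ we have $v_i/2<\|e^k\|\le\sqrt K\,v_i$. Also $v_i\le2^{-i}D_i$.

*Step 1: $r_i\le C$.* Let $N\ge N^*:=\lceil768K^2D_i^2/v_i^2\rceil$, and suppose that $J=[t_i+N,t_i+2N)$ lies in $I_i$. By (4.8), $\|y^k\|^2\le3KNv_i^2$ for $k\le t_i+2N$. So (4.9), with $M$ the identity, gives
$$\frac{v_i}4\le\frac{2\sqrt3Kv_i}{\sqrt N}+\Big(3K\sum_{k\in J}\|\Delta e^k\|^2\Big)^{1/2}.$$
The first term on the right is at most $v_i/8$, and hence $\sum_{k\in J}\|\Delta e^k\|^2\ge v_i^2/(192K)$. By (4.7), at most $192K^2$ disjoint intervals of this kind exist. Taking $N=N^*,2N^*,4N^*,\dots$ shows that $N_i\le CN^*$. Thus $t_{i+1}$ is finite and, by (4.8),
$$r_i\le C,\qquad D_{i+1}^2\le(1+Kr_i)D_i^2\le CD_i^2 . \tag{4.10}$$

*Step 2: almost orthogonality.* The matrix
$$M_i=\Big(\sum_{k\in I_i}\|e^k\|^2\Big)^{-1}\sum_{k\in I_i}e^k(e^k)^T$$
is positive semidefinite with trace one. Let $i<j$, $k\in I_i$ and $t_j\le m\le t_{j+1}$. By (4.6) and (4.10),
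$$\max\{\langle e^k,y^m\rangle,0\}\le\langle e^k,y^k\rangle+Cv_jD_j .$$
The identity in (4.8) gives $\sum_{k\in I_i}\langle e^k,y^k\rangle\le CD_i^2$. Telescoping gives $|\sum_{k\in I_i}\langle e^k,y^m\rangle|\le CD_iD_j$. Since $|t|=2\max\{t,0\}-t$, we obtain
$$\sum_{k\in I_i}|\langle e^k,y^m\rangle|\le CD_j(D_i+N_iv_j).$$
Each term of this sum is at most $Cv_iD_j$. Therefore
$$\|M_iy^m\|^2\le\langle M_iy^m,y^m\rangle\le CD_j^2\,\frac{v_i(D_i+N_iv_j)}{N_iv_i^2}\le CD_j^2\Big(\frac{2^{-i}}{r_i}+2^{i-j}\Big).$$
Apply (4.9) with $M=M_i$ and $J=I_j$. The last factor there is at most $C\sqrt{N_j}\,v_j$. Division by $\sum_{k\in I_j}\|e^k\|^2\ge N_jv_j^2/4$ yields
$$\operatorname{tr}(M_iM_j)\le C\,r_j^{-1/2}\Big(\frac{2^{-i}}{r_i}+2^{i-j}\Big)^{1/2}. \tag{4.11}$$

*Step 3: counting.* We use the trace argument behind Welch's bound [12]. Fix an integer $s\ge0$. By (4.11), there is a positive integer $l\le C(s+1)$ such that $\operatorname{tr}(M_iM_j)\le1/(2n)$ whenever $r_i,r_j\ge2^{-s}$, $i\ge l$ and $j-i\ge l$. Take $p$ indices that pairwise satisfy these conditions, and let $M$ be the sum of their matrices. Then
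$$p^2=(\operatorname{tr}M)^2\le n\operatorname{tr}(M^2)\le np+p^2/2,$$
so $p\le2n$. Splitting the indices into residue classes modulo $l$, we see that at most $(2n+1)l\le C(s+1)$ of them have $r_i\ge2^{-s}$.

Together with $r_i\le C$, this gives $\sum_ir_i\le C$. Then (4.10) gives $\sup_iD_i\le CD_0$, and finally $\sum_k\|e^k\|^2\le K\sum_ir_iD_i^2\le CD_0^2$. $\square$

**4.3. Theorem.** *Let $0<\mu\le1$, let $F$ be co-coercive with modulus $c$, and let $\Omega^*\neq\emptyset$. If*
$$0<\beta\le2c\big(1+10^{-6}\mu/n^3\big),$$
*then for every $x^0>0$ the sequence (3.2) converges to a solution of (1.1). Moreover,*
$$\|\min\{x^k,\beta F(x^k)\}\|\le\frac{C(n,\mu)\operatorname{dist}(x^0,\Omega^*)}{\sqrt{k+1}},$$
*and the left side is $o(k^{-1/2})$.*

*Proof.* Let $x^*\in\Omega^*$ and $y^k=x^k-x^*$. Lemma 3.2 gives (4.6), and Theorem 4.1 gives (4.7). By Lemma 4.2 and (3.5),
$$\sum_k\|e^k\|^2\le C(n,\mu)\|x^0-x^*\|^2 .$$
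Convergence follows from Lemma 3.3. By (4.1),
$$(k+1)\|e^k\|^2\le184\sum_{m=\lfloor k/2\rfloor}^k\|e^m\|^2 ,$$
and (3.4) now gives both rate statements. $\square$

For gradients, the gain over $2c$ does not deteriorate with the dimension.

**4.4. Theorem.** *Let $0<\mu\le1$ and $F=\nabla f$, where $f$ is convex on $\mathbb R^n$ with $1/c$-Lipschitz gradient, and let $\Omega^*\ne\emptyset$. If $0<\beta\le2c(1+10^{-6}\mu)$, then for every $x^0>0$ the sequence (3.2) converges to a solution of (1.1).*

*Proof.* We use the standard inequality [10, Theorem 2.1.5]
$$f(x)-f(y)\ge\langle F(y),x-y\rangle+\frac c2\|F(x)-F(y)\|^2 ,$$
which also implies co-coercivity with modulus $c$. Put $u^k=e^k+\frac12\Delta g^k$. Since $2c/\beta\ge1-\kappa\mu$, (3.3) and (3.5) give
$$\begin{aligned}\beta\big(f(x^k)-f(x^{k+1})\big)&\ge\langle g^{k+1},e^k\rangle+\frac{1-\kappa\mu}4\|\Delta g^k\|^2\\&\ge\mu\langle h^k,e^k\rangle+\|u^k\|^2-\frac{9\kappa\mu}4\|e^k\|^2 .\end{aligned}\tag{4.12}$$

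We claim that
$$(e_j^k)^2\le324\big(h_j^ke_j^k+h_j^{k+1}e_j^{k+1}+(u_j^k)^2\big). \tag{4.13}$$
If $(x_j^k,x_j^{k+1})$ is not a jump, then $h_j^ke_j^k\ge\frac23(e_j^k)^2$. Otherwise put $J=-e_j^k>0$. Then $|g_j^k|\le\frac53J$, so $2u_j^k\le g_j^{k+1}-J/3$. If $g_j^{k+1}\le J/6$, this gives $|u_j^k|\ge J/12$. If $g_j^{k+1}>J/6$, then $x_j^{k+1}>J$ and (3.4) give $h_j^{k+1}\ge e_j^{k+1}\ge J/18$. This proves (4.13).

Let $T_N=\sum_{k=0}^N\|e^k\|^2$ and $x^*\in\Omega^*$. The point $x^*$ minimizes $f$ on $\mathbb R^n_+$. Summing (4.13) for $k\le N$ and (4.12) for $k\le N+1$, we find
$$T_N\le\frac{648\beta}\mu\big(f(x^0)-f(x^*)\big)+1458\,\kappa\,T_{N+1}.$$
By (3.5), $T_{N+1}\le82T_N$, and $1458\cdot82\,\kappa<\frac12$. Hence $T_N$ is bounded, and Lemma 3.3 applies. $\square$

## 5. Examples of divergence

In this section, we give two examples which show that Theorems 4.4 and 4.3 have the correct orders.

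### 5.1. Example I

Let $\beta>2c(1+\mu)$, and choose $t>1$ with $\beta/c=2+\mu(t+1/t)$. Let $\varphi$ be the affine function with
$$\beta\varphi(1)=(1-t)(1+\mu/t),\qquad\beta\varphi(t)=(t-1)(1+\mu t).$$
It has slope $1/c$ and a zero in $(1,t)$. Put $F_j(x)=\varphi(x_j)$ and $x^0=(1,\dots,1)^T$. By (3.3), the iterates alternate between $x^0$ and $tx^0$.

Here $F$ is the gradient of a strongly convex quadratic. With Theorem 4.4, the critical step for gradients is therefore $2c(1+\Theta(\mu))$ in every dimension.

### 5.2. Example II

In the second example, each coordinate jumps once every $n$ steps and descends smoothly in between. Circulant symmetry and Fourier diagonalization were used by Goujaud, Taylor and Dieuleveut [8] to study cycles of the heavy-ball method. Our update is nonlinear, and the main task is to choose the profile of the descent.

**5.1. Theorem.** *There are absolute constants $n_0$ and $K_0$ with the following property. Let $n\ge n_0$, $0<\mu\le1$ and $\beta\ge2c(1+K_0\mu/n^3)$. Then there are a real $n\times n$ matrix $M$ with*
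$$x^TMx\ge c\|Mx\|^2>0\qquad(x\ne0),$$
*a point $x^0>0$ and a number $r>1$, such that the sequence (3.2) for $F(x)=Mx$ satisfies $\|x^k\|=r^k\|x^0\|$. For this problem, $\Omega^*=\{0\}$.*

*Proof.* Coordinates are indexed modulo $n$, and $\delta$ denotes the unit vector with $\delta_0=1$. For an $n$-th root of unity $z$, write $\hat a=\sum_{j=0}^{n-1}a_jz^j$.

*Step 1: reduction.* Given $b>0$, define
$$a_j=b_{j-1},\qquad e=a-b,\qquad h_j=a_je_j/b_j,\qquad g=e+\mu h .$$
It suffices to find $b$ such that
$$\operatorname{Re}\big(\hat g\,\overline{\hat a}\big)>\frac c\beta|\hat g|^2\qquad\text{for every }z. \tag{5.1}$$
Indeed, for some $r>1$ these strict inequalities remain true when $g$ is replaced by the vector $g'$ with
$$g'_j=(a_j-rb_j)\big(1+\mu a_j/(rb_j)\big).$$
Let $M$ be the real circulant matrix with Fourier multipliers $\lambda=\widehat{g'}/(\beta\hat a)$. They satisfy $\operatorname{Re}\lambda>c|\lambda|^2$, so Parseval's identity gives the stated inequalities for $M$. Moreover, $\beta Ma=g'$. By (3.3), homogeneity and shift invariance, the iterates from $x^0=a$ are $x_j^k=r^ka_{j+k}$.

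*Step 2: the profile.* Let $\Lambda\ge1$ be a constant to be chosen, and let $n\ge\max\{10,\Lambda^2\}$. The constants in $C$ and $O(\cdot)$ below are absolute; in particular, they do not depend on $\Lambda$. On $[0,1]$ put
$$\phi(s)=630\int_s^1t^4(1-t)^4\,dt,\qquad\psi(s)=s(1-s),$$
$$U=\frac\Lambda n\psi^2+\frac{\Lambda^2}{n^2}\psi,\qquad B=\phi\,(1-U).$$
Then $0\le U\le\frac12$ and $\phi(s)+\phi(1-s)=1$. Also $B(s)=(1-s)^5G(s)$, where $G$ is a polynomial of bounded degree with bounded coefficients, and $G\ge1/C$ on $[0,1]$.

For $0\le j<n$ take $b_j=B(j/n)>0$ and $u_j=U(j/n)$. Thus
$$b_0=1,\qquad u_0=0,\qquad b_j+b_{n-j}=1-u_j\quad(0<j<n). \tag{5.2}$$
Put $d=e+\delta$ and $\nu=h-d$. Then
$$d_j=B\Big(\frac{j-1}n\Big)-B\Big(\frac jn\Big)\quad(1\le j\le n),\qquad\nu_j=\frac{d_j^2}{b_j}\quad(0<j<n),$$
and $\nu_0=b_{n-1}(b_{n-1}-2)=O(n^{-5})$.

*Step 3: Fourier estimates.* Let $z\ne1$ and $m=n|1-z|\in[4,2n]$. We claim that
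$$|\hat d|\le C\Big(\frac1{m^4}+\frac\Lambda{nm^2}+\frac{\Lambda^2}{n^2m}\Big),\qquad|\hat\nu|\le\frac C{nm^3},\qquad-\hat u\ge\frac{8\Lambda}{m^4}+\frac{2\Lambda^2}{nm^2}. \tag{5.3}$$
We use the bound $|\hat v|\le(n/m)^p\sum_j|\Delta^pv_j|$. It holds for periodic sequences, with sums over a period, and for finitely supported sequences, with sums over $\mathbb Z$.

For the first estimate, extend $\phi$, $\phi\psi^2$ and $\phi\psi$ by constants on each side of $[0,1]$. The extensions are piecewise polynomial and of class $C^{p-1}$, with $p=4,2,1$ respectively. On the grid $\mathbb Z/n$, their differences of order $p+1$ are $O(n^{-p-1})$ inside $[0,1]$. They are $O(n^{-p})$ at the boundedly many positions that straddle an endpoint, and zero elsewhere. So the transform of the first difference is $O(m^{-p})$ in each case, which gives the bound for $\hat d$.

For the second estimate, write $\nu_j=H(j/n)$ for $0<j<n$, where
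$$H(s)=\frac{(B(s-1/n)-B(s))^2}{B(s)},\qquad\frac1n\le s\le1-\frac1n .$$
For $0\le p\le3$, the $p$-th derivative of $B(s-1/n)-B(s)$ is $O(n^{-1}(1-s)^{4-p})$, and that of $1/B$ is $O((1-s)^{-5-p})$. Hence
$$H^{(p)}(s)=O\big(n^{-2}(1-s)^{3-p}\big). \tag{5.4}$$
Thus $\Delta^3\nu_j=O(n^{-5})$ for $1\le j\le n-4$, and $\nu_j=O(n^{-5})$ for $n-3\le j\le n$. Since $\Lambda^2\le n$, we have $1-B(s)=O(n^{-2})$ on $[0,3/n]$, so $\nu_1,\nu_2,\nu_3=O(n^{-4})$. Altogether $\sum_j|\Delta^3\nu_j|=O(n^{-4})$, which gives the bound for $\hat\nu$.

For the third estimate, put $Y_j=j(n-j)$ for $0\le j<n$, so that $u=\Lambda n^{-5}Y^2+\Lambda^2n^{-4}Y$. The centered cyclic second differences of $Y$ and $Y^2$ are, respectively,
$$-2+2n\delta_j\qquad\text{and}\qquad2n^2+2-12Y_j-4n\delta_j .$$
With $\tau=m^2/n^2\le4$, it follows that
$$-\hat Y=\frac{2n}\tau,\qquad-\widehat{Y^2}=\frac{24n}{\tau^2}-\frac{4n}\tau\ge\frac{8n}{\tau^2}.$$
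This completes the proof of (5.3).

*Step 4: verification of (5.1).* Since $|\hat a|=|\hat b|$ and $a-g=b-\mu h$, inequality (5.1) is equivalent to
$$\mu\Psi+\Big(1-\frac{2c}\beta\Big)|\hat g|^2>0,\qquad\text{where}\quad\Psi=2\operatorname{Re}\big(\hat h\,\overline{\hat b}\big)-\mu|\hat h|^2 . \tag{5.5}$$

Let $z\neq1$. From $\hat e=(z-1)\hat b=\hat d-1$ we get $2\operatorname{Re}(\hat e\,\overline{\hat b})=-|1-\hat d|^2$. From (5.2) we get $2\operatorname{Re}\hat b=1-\hat u$. As $h=e+\delta+\nu=d+\nu$,
$$\Psi=-\hat u+2\operatorname{Re}\hat d-|\hat d|^2+2\operatorname{Re}\big(\hat\nu\,\overline{\hat b}\big)-\mu|\hat d+\hat\nu|^2 .$$
By (5.3), $|\hat d|\le C$, and therefore $|\hat b|\le Cn/m$. Hence there is an absolute constant $C_1\ge1$ such that
$$\Psi\ge\frac{8\Lambda}{m^4}+\frac{2\Lambda^2}{nm^2}-C_1\Big(\frac1{m^4}+\frac\Lambda{nm^2}+\frac{\Lambda^2}{n^2m}\Big).$$
Now fix $\Lambda=C_1$ and $K_0=8\Lambda^4$, and require $n^3\ge K_0$. Then
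$$\Psi>\frac{\Lambda^2}{nm^2}\Big(1-\frac{\Lambda m}n\Big),\qquad1-\frac{2c}\beta\ge\frac{4\Lambda^4\mu}{n^3}.$$

If $m\le n/\Lambda$, then $\Psi>0$ and (5.5) holds. If $m>n/\Lambda$, then $\Psi>-\Lambda^4/n^3$. In this range, (5.3) shows that $\hat g=-1+(1+\mu)\hat d+\mu\hat\nu$ has modulus at least $\frac12$ once $n$ exceeds an absolute constant. So (5.5) holds again.

It remains to treat $z=1$. Here $\hat e=0$, $\hat d=1$ and, by (5.4), $\hat\nu=O(1/n)$. For large $n$ we therefore have $0<\hat g=\mu(1+\hat\nu)<2$, while $\hat a\ge n/4$ by (5.2). Since $c/\beta\le\frac12$, (5.1) follows. $\square$

**5.2. Corollary.** *The bounds (1.2) hold for all $n\ge1$ and $0<\mu\le1$. For each such $\mu$, the iteration (3.2) converges on all solvable problems with co-coercivity modulus $c$, in all dimensions and from all positive starting points, if and only if $0<\beta\le2c$.*

*Proof.* The lower bound is Theorem 4.3. For the upper bound take $\kappa'=\max\{K_0,n_0^3\}$, and use Example I when $n<n_0$ and Theorem 5.1 otherwise. Finally, every $\beta\le2c$ is covered by Theorem 4.3, and every $\beta>2c$ is covered by Theorem 5.1 for large $n$. $\square$

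## 6. Concluding remarks and outlook

For $0<\mu\le1$, the LQP predictor solves every solvable co-coercive complementarity problem with one evaluation of $F$ per iteration. It admits every constant step that the projection method admits, and also the endpoint $2c$. For $\mu\ge\frac12$, this interval contains the whole range $\beta<4c(1-\mu)$ of the corrected method in [4]. The further gain beyond $2c$ has exact order $c\mu/n^3$, and affine problems already force this order.

The analysis has two limitations. It concerns constant steps, so it does not cover the self-adaptive choice of $\beta_k$ in [4]. Also, the constants in (1.2) are far apart, and the rate constant obtained from Lemma 4.2 grows very quickly with $n$ and $1/\mu$.

It would be interesting to determine the admissible range for variable steps, and to decide whether $n^3(\beta_n(\mu)-2c)$ has a limit as $n\to\infty$.
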